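\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}[1]{I_{\{#1\}}}
\newcommand{\tl}{\tilde{\ell}}

\begin{document}
\title{The Minimax Loss in Classification Accuracy under Image Mis-registration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much accuracy a classifier must lose when its training image is mis-registered by $r$ pixels in root mean square (RMS). The pixels may be rearranged in any way, with errors that depend on each other and on the content of the image. For two equally weighted classes and every scene, the minimax loss is asymptotic to $r/(2\ell)$ when $1\ll r\ll\ell$. Here $\ell$ is the $\dot H^{-1}$ norm of the land-cover map, a single length that carries all dependence on the scene. The optimal classifier weights the pixels by the solution of a Poisson equation and does not register the image. For a weakly dependent random scene with $n$ pixels, equally likely classes and long-run variance $\sigma^2$, we obtain the whole curve: as $r\to\infty$, the loss is asymptotic to $\frac12\min\{1,r\sqrt{4\pi/(\sigma^2\log n)}\}$. Consistent classification is thus possible exactly when $r=o(\sqrt{\log n})$. We also treat several classes with unequal weights, and show that mis-registration independent of the features has an all-or-nothing effect.
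\end{abstract}

\section{Introduction}
\label{section:intro}
A land-cover classifier is usually trained by laying a remote sensing image over a reference map and reading off pairs of features and labels. The overlay is never exact, and its quality is reported as an RMS error in pixels. This leads to a question that goes back at least to Billingsley \cite{Billingsley} and Swain et al.\ \cite{Swain}: {\it given the scene and the RMS registration error, how much classification accuracy is lost, and which classifier loses the least?}

Yan, Gong, Chen and Zhong \cite{Yan} brought this question into statistical learning theory. They model the training pairs as an i.i.d.\ sample from a contaminated distribution $(1-\epsilon)G+\epsilon H$, and bound the asymptotic loss of a universally consistent classifier by $\epsilon/(1-\epsilon)$. They use $\epsilon$ in place of the displacement because the effect of a displacement depends so strongly on the scene that a generic relationship appeared out of reach. They leave three matters open: correlated errors, the estimation of $\epsilon$, and the design of algorithms.

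We show that a generic relationship exists. Code the reference map by a function $y$ with values $\pm1$ and average $\bar y$, solve
\begin{equation}
\label{eq:poisson}
-\Delta\varphi=y-\bar y,
\end{equation}
and let $\ell$ be the root mean square of $|\nabla\varphi|$. We call $\ell$ the {\it mixing length} of the scene. Then, for every scene and for $1\ll r\ll\ell$,
\begin{equation}
\label{eq:law}
\mbox{minimax loss under RMS error $r$}\ \sim\ \frac{r}{2\ell}.
\end{equation}

Our contributions are the following. We prove \eqref{eq:law} with error terms that are uniform over scenes (Theorem~\ref{thm:main}). For stationary random scenes we find the sharp constant up to the point of complete breakdown (Theorem~\ref{thm:random}). For any number of classes and any class weights, we give upper and lower bounds and a universally consistent rule (Theorem~\ref{thm:multi}). Finally, for errors that do not depend on the features, we locate a sharp threshold in every scene with two classes of equal area (Theorem~\ref{thm:blind}).

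Section~\ref{section:theory} contains the model, the theorems and their proofs. Section~\ref{section:related} compares them with earlier work, Section~\ref{section:examples} evaluates them on three scenes, and Section~\ref{section:conclusion} concludes.

\section{Classification under mis-registration}
\label{section:theory}
\subsection{The statistical framework}
Let $N\ge2$ be a power of two and $n=N^2$. The pixels form the periodic grid $\Lambda=(\mathbb Z/N\mathbb Z)^2$, with the distance $|v-v'|$ of the torus $\mathbb T=(\mathbb R/N\mathbb Z)^2$. A {\it scene} assigns a label $y_v$ to each pixel, and we assume that every class occurs. The features $X_v$ are independent and $X_v$ has distribution $P_{y_v}$, where the class distributions $P_j$ are unknown.

\textbf{Definition.} A {\it mis-registration of size $r$} is a random permutation $T$ of $\Lambda$ such that, almost surely,
\[
\frac1n\sum_v|Tv-v|^2\le r^2 .
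\]
It may depend arbitrarily on $y$, on the $P_j$ and on $X$. The learner observes $y$ and the image $\tilde X$ given by $\tilde X_{Tv}=X_v$.

Cyclic shifts, shears and rotations composed of shears are examples. Dependence on $X$ plays the role of the arbitrary distribution $H$ in \cite{Yan}. It also arises whenever the registration is computed from the image.

Given class weights $w_j>0$ with sum one, the risk of a classifier $f$ on clean test data is $R(f)=\sum_jw_jP_j(f\neq j)$, and $R^*$ is the Bayes risk. Equal weights give the average per-class error. Weights equal to the class proportions give the overall error.

\textbf{Definition.} For features with $K\ge2$ possible values, the {\it minimax loss} is
\[
L_K(y,r)=\inf_{\hat f}\ \sup_{(P_j),\,T}\ \E\big[R(\hat f)-R^*\big].
\]
Here $T$ ranges over mis-registrations of size $r$, and $\hat f$ over possibly randomized learning algorithms, which may use $r$.

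Except in Section~\ref{section:multi}, there are two classes $\pm1$ with equal weights. Let $u=y-\bar y$, $D=(P_+-P_-)/2$ and $M=n^{-1}\sum_vP_{y_v}$. Then
\begin{equation}
\label{eq:loss}
P_{y_v}=M+u_vD,\qquad R(f)-R^*=\sum_x|D(x)|\,\one{f(x)\ne \mathrm{sign}\,D(x)} .
\end{equation}
Guessing at random shows that $L_K\le1/2$.

\textbf{Notation.} We identify pixel $v$ with the square $v+[0,1)^2$, so that functions on $\Lambda$ are step functions on $\mathbb T$. We write $\av{g}$ for the average over $\mathbb T$, $\|g\|_2^2=\av{g^2}$, $\hat g(k)=\av{g(z)e^{-2\pi ik\cdot z/N}}$, and
\[
\|g\|_{-1}^2=\sum_{k\in\mathbb Z^2\setminus\{0\}}\frac{n\,|\hat g(k)|^2}{4\pi^2|k|^2}
=\sup\big\{\av{g\psi}^2:\ \av\psi=0,\ \|\nabla\psi\|_2\le1\big\}.
\]
The mixing length is $\ell=\|u\|_{-1}$. The {\it potential} of $g$ is the solution $\varphi$ of $-\Delta\varphi=g-\av g$ with $\av\varphi=0$. Fourier series give $\|\nabla\varphi\|_2^2=\av{g\varphi}=\|g\|_{-1}^2$ and
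\begin{equation}
\label{eq:fourier}
\|\varphi\|_2\le\frac N{2\pi}\|g\|_{-1},\qquad \|g\|_{-1}\le\frac N{2\pi}\|g\|_2,\qquad \|\varphi\|_\infty\le Cn\|g\|_2 .
\end{equation}
The letter $C$ denotes absolute constants, and a subscript shows any further dependence.

Dyadic squares are obtained from $\Lambda$ by repeatedly splitting a square into four children, down to single pixels. For a partition $\Q$ into dyadic squares, $E_\Q g$ replaces $g$ by its average on each square, and $s_\Q(z)$ is the side of the square containing $z$. The {\it mesh} is $s(\Q)=\|s_\Q\|_2\ge1$. Applying the Poincar\'e inequality to $\psi$ on each square gives
\begin{equation}
\label{eq:poincare}
\|g-E_\Q g\|_{-1}\le\pi^{-1}\|s_\Q\, g\|_2\le\pi^{-1}s(\Q)\|g\|_\infty .
\end{equation}

\subsection{The loss of accuracy for an arbitrary scene}
\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for every scene, every $K\ge2$ and every $r\ge1$,
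\[
\frac r{2\ell}\Big(1-C\frac{r^2}{\ell^2}-\frac C{\sqrt r}\Big)\ \le\ L_K(y,r)\ \le\ \frac r{2\ell}\Big(1+C\frac r\ell+C\frac{\sqrt K}r\Big).
\]
\end{theorem}

\textbf{Remark.}
\begin{enumerate}
\item Nothing is assumed about the class proportions or the shapes of the patches, and the image size enters only through $\ell$.
\item The ratio $r/\ell$ does not depend on the unit of length. If the ground map and the ground error are fixed and the resolution increases, the terms $1/\sqrt r$ and $\sqrt K/r$ vanish.
\end{enumerate}

We first prepare for the upper bound. The following lemma limits how much a displacement can lower a function with bounded Laplacian.

\begin{lemma}
\label{lemma:hopflax}
Let $\varphi$ be the potential of $g$, where $\av g=0$ and $\|g\|_\infty\le a$. For $t>0$ put
\[
h_t(z)=\max_{z'}\Big\{\varphi(z)-\varphi(z')-\frac{|z-z'|^2}{2t}\Big\}\ \ge0 .
\]
Then $\av{h_t}\le\frac t2\,(1+at/2)^2\,\|g\|_{-1}^2$.
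\end{lemma}
\begin{proof}
By mollification we may assume that $\varphi$ is smooth. Regard it as a periodic function on $\mathbb R^2$. A maximizer $z'$ for $h_t(z)$ satisfies $z=F_t(z')$, where $F_t(z')=z'+t\nabla\varphi(z')$. It also lies in the set $\Omega_t$ on which $I+t\nabla^2\varphi$ is positive semidefinite. On $\Omega_t$ the arithmetic--geometric mean inequality gives
\[
0\le\det\nabla F_t\le(1+t\Delta\varphi/2)^2\le(1+at/2)^2 .
\]
The function $t\mapsto h_t(z)$ is nondecreasing and locally Lipschitz, and tends to $0$ as $t\to0$. Using the same $z'$ at a time $t'<t$, we get
\[
h_t(z)-h_{t'}(z)\le t^2|\nabla\varphi(z')|^2\Big(\frac1{2t'}-\frac1{2t}\Big).
\]
So $\partial_th_t(z)\le\frac12|\nabla\varphi(z')|^2$ wherever the derivative exists. By the area formula on $\mathbb T$, for almost every $t$,
\[
\av{\partial_th_t}\le\tfrac12\av{I_{\Omega_t}|\nabla\varphi|^2\det\nabla F_t}\le\tfrac12(1+at/2)^2\|\nabla\varphi\|_2^2 .
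\]
Integrating in $t$ proves the lemma.
\end{proof}

We state the upper bound with a preliminary averaging of the scene, which will be needed for random scenes.

\begin{proposition}
\label{prop:upper}
Let $\Q$ be a dyadic partition with $\tilde u=E_\Q u\neq0$. Put $a=\|\tilde u\|_\infty$, $\tl=\|\tilde u\|_{-1}$ and $b=(r+\sqrt2\,s(\Q))/\tl$. Then
\[
L_K(y,r)\le b/2+Cab^2+C\sqrt K/\tl .
\]
\end{proposition}
\begin{proof}
Since $a\le2$, the claim is trivial unless $ab\le1/100$, which we assume.

{\it The classifier.} Let $\varphi$ be the potential of $\tilde u$, and set
\[
\hat D(x)=\tl^{-2}\av{\varphi\,\one{\tilde X=x}},\qquad \hat M(x)=\av{\one{\tilde X=x}} .
\]
Give the value $x$ the label $+1$ with probability
\begin{equation}
\label{eq:rule}
\frac12+\frac{\hat D(x)}{2b\hat M(x)},\qquad\mbox{truncated to }[0,1],
\end{equation}
where $0/0=0$. Note that $\hat M$ does not depend on $T$.

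{\it Separating the effect of $T$.} For the analysis, let $V_v$ be uniform on the square of $\Q$ containing $v$, independently of everything else. Every point of pixel $Tv$ is within $\delta_v=|Tv-v|+\sqrt2s_\Q(v)$ of $V_v$. Define
\[
c_x=\frac1{n\tl^2}\sum_v\delta_v^2\,\one{X_v=x},\qquad\mbox{so that}\qquad\sum_xc_x\le b^2 .
\]
Fix $x$ with $D(x)>0$. The case $D(x)<0$ is the same with $-\varphi$ in place of $\varphi$. Let $\theta=D(x)/M(x)$ and $t=\min\{\theta,8b\}$. By the definition of $h_t$,
\[
\hat D(x)\ge A_x-\frac{c_x}{2t},\qquad A_x=\frac1{n\tl^2}\sum_v(\varphi-h_t)(V_v)\,\one{X_v=x}.
\]
The sum $A_x$ has independent terms and does not involve $T$. By \eqref{eq:loss} and Lemma~\ref{lemma:hopflax},
\[
\E A_x=\tl^{-2}\av{(\varphi-h_t)(M(x)+\tilde uD(x))}\ge M(x)(\theta-H),
\]
where $H=\frac t2(1+a\theta)(1+at/2)^2$.

{\it The loss at $x$.} Let $q$ be the probability, given the data, that $x$ receives the wrong label, and let
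\[
e_x=|A_x-\E A_x|+b|\hat M(x)-M(x)| .
\]
We claim that
\begin{equation}
\label{eq:cell}
D(x)q\le M(x)\Big(\frac b4+Cab^2\Big)+\frac{c_x}{4b}+4e_x .
\end{equation}
We may assume $q>0$. Then \eqref{eq:rule} gives $\hat D(x)\le b\hat M(x)(1-2q)$. With $c=c_x/M(x)$ and $e=e_x/M(x)$, it follows that
\begin{equation}
\label{eq:key}
\theta\le H+\frac c{2t}+b(1-2q)+e .
\end{equation}
If $\theta\le8b$, then $t=\theta$ and $H\le\theta/2+Cab^2$. Multiplying \eqref{eq:key} by $\theta/(2b)\le4$ yields
\[
\theta q\le\frac\theta2-\frac{\theta^2}{4b}+Cab^2+\frac c{4b}+4e ,
\]
and $\theta/2-\theta^2/(4b)\le b/4$. If $\theta>8b$, then $t=8b$ and
\[
H\le\tfrac\theta2(1+8ab)(1+4ab)^2\le5\theta/8 .
\]
Since $b\le\theta/8$, inequality \eqref{eq:key} now gives $\theta\le c/(4b)+4e$. This proves \eqref{eq:cell}.

{\it The sampling error.} Summing \eqref{eq:cell} bounds the expected loss by $b/2+Cab^2+4\sum_x\E e_x$. Let $h$ be the sum of the functions $h_{8b}$ for $\varphi$ and for $-\varphi$. By \eqref{eq:fourier} and Lemma~\ref{lemma:hopflax},
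\[
\av{\varphi^2}\le n\tl^2,\qquad \av{h^2}\le4\|\varphi\|_\infty\av h\le Cab\,n\tl^2\le Cn\tl^2 .
\]
Hence $\sum_x\mathrm{Var}\,A_x\le2\av{\varphi^2+h^2}/(n\tl^4)\le C/\tl^2$. Also $\sum_x\mathrm{Var}\,\hat M(x)\le1/n$, and $b/N\le ab/\tl$ by \eqref{eq:fourier}. The Cauchy--Schwarz inequality gives $\sum_x\E e_x\le C\sqrt K/\tl$.
\end{proof}

For the lower bound we rearrange images from two different models into the same image. This requires a distance between images. For nonnegative functions $\rho,\rho'$ on $\Lambda$ with equal sums, let
\[
W(\rho,\rho')^2=\min_{\Pi}\ \frac1n\sum_{v,v'}\Pi(v,v')|v-v'|^2 ,
\]
where $\Pi\ge0$ has marginals $\rho$ and $\rho'$. A {\it composition} is a family $\rho=(\rho^x)_x$ of nonnegative functions that sum to one at each pixel. For compositions with the same totals, put
\[
d(\rho,\rho')^2=\sum_xW(\rho^x,\rho'^x)^2 .
\]
This is a metric. We identify an image $X$ with the composition $(\one{X=x})_x$. By Birkhoff's theorem, $d(X,X')$ is then the smallest RMS size of a permutation that turns $X$ into $X'$. When the feature values are $\pm1$, we also identify a function $g:\Lambda\to[-1,1]$ with the composition $(\frac{1+g}2,\frac{1-g}2)$.

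We shall use the ordering $v_1,\dots,v_n$ of the pixels along the Hilbert curve. In it every dyadic square is an interval, and $|v_i-v_j|^2\le C|i-j|$.

\begin{lemma}
\label{lemma:transport}
\begin{itemize}
\item[a)] $d(\rho,E_\Q\rho)\le\sqrt2\,s(\Q)$.
\item[b)] Let $\rho_t=(1-t)\rho+t\rho'$, and let $\psi^x$ be the potential of $\rho'^x-\rho^x$. Then, with $0/0=0$,
\[
d(\rho,\rho')\le\sqrt2+\int_0^1\Big\langle\sum_x|\nabla\psi^x|^2/\rho_t^x\Big\rangle^{1/2}dt .
\]
In particular, for $g,g':\Lambda\to[-1,1]$ with equal sums and $g_t=(1-t)g+tg'$,
\[
d(g,g')\le\sqrt2+\|g-g'\|_{-1}\int_0^1(1-\|g_t\|_\infty^2)^{-1/2}dt .
\]
\item[c)] If $g:\Lambda\to[-1,1]$ and $\sum_v(1+g_v)/2$ is an integer, then $d(g,Z)\le C$ for some $Z\in\{\pm1\}^\Lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
For a), move mass only inside the squares of $\Q$.

For b), note that $\partial_t\rho_t^x+\mathrm{div}\,\nabla\psi^x=0$. By the Benamou--Brenier formula (\cite{BB}; see also \cite[eq.~(6)]{Peyre}), the quadratic transport distance on $\mathbb T$ between the step functions $\rho^x$ and $\rho'^x$ is at most $\int_0^1\av{|\nabla\psi^x|^2/\rho_t^x}^{1/2}dt$. Combine these bounds by Minkowski's inequality. Replacing points by their pixels changes each distance by at most $\sqrt2$. The special case follows from $\frac1{2(1+g_t)}+\frac1{2(1-g_t)}=\frac1{1-g_t^2}$.

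For c), let $F_i$ be the partial sums of $(1+g)/2$ in the Hilbert order, and let $(1+Z)/2$ have partial sums $\lfloor F_i\rfloor$. For each of the two components, the monotone coupling on $\{1,\dots,n\}$ has total cost $\sum_i|F_i-\lfloor F_i\rfloor|\le n$ for the cost function $|i-j|$. Now use $|v_i-v_j|^2\le C|i-j|$.
\end{proof}

Two independent random images with equal totals are typically at distance of order at least $\sqrt{\log n}$, which may be far larger than $r$. We must therefore couple their fluctuations at all scales. For a set $S\subset\Lambda$ and a function $g$ vanishing off $S$, let $\nu_g$ be the law of an image with independent entries and mean $g$, equal to $\pm1$ on $S$ and to $0$ off $S$. Only $S=\Lambda$ is needed before Section~\ref{section:multi}.

\begin{lemma}
\label{lemma:coupling}
Let $0<\gamma<1$, and let $\Q$ be a dyadic partition with $|S\cap Q|\ge\gamma|Q|$ for all $Q\in\Q$. Assume $\av g=0$ and $\|g\|_\infty\le1-\gamma$. Then $X\sim\nu_g$ and $X'\sim\nu_{-g}$ can be coupled so that
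\[
\PP(\av X\ne\av{X'})\le C_\gamma n^{-1/3},\qquad \E\|E_\Q(X-X'-2g)\|_{-1}^2\le C_\gamma .
\]
\end{lemma}
\begin{proof}
In this proof a subscript $Q$ denotes the sum over $Q$. Let $\tau$ be the integer-valued function whose partial sums in the Hilbert order are the integer parts of those of $g$. Then $\tau_\Lambda=0$, and $|\tau_Q-g_Q|<1$ for every dyadic square $Q$. Put $A=\one{X=1}$ and $B=\one{X'=1}+\tau$. Call a dyadic square {\it large} if it contains a member of $\Q$.

{\it One square.} Let $Q$ be large and $m=|Q|$. The means of $A_Q$ and $B_Q$ differ by less than one. After centering, their characteristic functions are complex conjugates. Each is a product of between $\gamma m$ and $m$ factors. For $|t|\le\pi$, each factor has modulus at most $e^{-\gamma t^2/(2\pi^2)}$ and imaginary part at most $|t|^3$ in absolute value. So the characteristic functions of $A_Q$ and $B_Q$ differ by at most
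\[
C(|t|+m|t|^3)\,e^{-\gamma^2mt^2/(2\pi^2)} .
\]
Fourier inversion gives $|\PP(A_Q=j)-\PP(B_Q=j)|\le C_\gamma/m$ for all $j$. Sum this over $|j-\E A_Q|\le m^{2/3}+1$, and use Chebyshev's inequality for the other $j$. We obtain, in total variation,
\begin{equation}
\label{eq:tv}
\mathrm{TV}(A_Q,B_Q)\le C_\gamma|Q|^{-1/3}.
\end{equation}

{\it The coupling.} Couple $A_\Lambda$ and $B_\Lambda$ maximally. This gives the first claim. Then descend one level at a time. For each square $Q$ of the current level, independently, draw the four child sums of $A$ from their conditional law given $A_Q$, and those of $B$ from their conditional law given $B_Q$, using a maximal coupling of the two vectors. The entries of each array are independent, so both arrays have the right law.

Suppose that the children of $Q$ are large. Let $p_j$ and $p_j'$ be the probabilities of $A_Q=j$ and $B_Q=j$, and let $k_j,k_j'$ be the two conditional laws. The probability that $A_Q=B_Q$ but the child sums disagree is at most
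\[
\sum_j\min\{p_j,p_j'\}\,\mathrm{TV}(k_j,k_j')\le\sum_j\|p_jk_j-p_j'k_j'\|_1 .
\]
The right side is twice the total variation distance between the unconditional laws of the two vectors. By independence and \eqref{eq:tv} it is at most $C_\gamma|Q|^{-1/3}$. Summing a geometric series over ancestors shows that $\PP(A_Q\ne B_Q)\le C_\gamma|Q|^{-1/3}$ for every large $Q$.

{\it The norm.} In any coupling $\E(A_Q-B_Q)^4\le C|Q|^2$. Let
\[
\xi=X-X'-2g=2(A-B+\tau-g).
\]
By the Cauchy--Schwarz inequality, $\E\xi_Q^2\le C_\gamma|Q|^{5/6}$ for large $Q$. Let $\xi^{(k)}$ be the average of $E_\Q\xi$ over the dyadic squares of side $2^k$. Each of its values is an average of $\xi$ over a large square of side at least $2^k$, so $\E\|\xi^{(k)}\|_2^2\le C_\gamma2^{-7k/3}$. By \eqref{eq:poincare},
\[
\big(\E\|\xi^{(k)}-\xi^{(k+1)}\|_{-1}^2\big)^{1/2}\le C_\gamma2^{-k/6}.
\]
These bounds are summable. Since $\xi^{(0)}=E_\Q\xi$ and the last $\xi^{(k)}$ is constant, the second claim follows.
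\end{proof}

\begin{proposition}
\label{prop:confusion}
In the setting of Lemma~\ref{lemma:coupling}, let $0<\eta<1$ and $\lambda\ge1$, and put
\[
\alpha=\|E_\Q g\|_\infty+\eta,\qquad \Gamma=\|g\|_{-1}+C_0\big(s(\Q)+\lambda/\eta\big),
\]
where $C_0$ is a large absolute constant. With probability at least $1-C_\gamma(\lambda^{-2}+n^{-1/3})$ the following hold.
\begin{itemize}
\item[a)] If $S=\Lambda$ and $\alpha<1$, then some image $Z$ is within distance $(1-\alpha^2)^{-1/2}\Gamma$ of both $X$ and $X'$.
\item[b)] If $\alpha\le\gamma/2$, then $d(X,X')\le C\gamma^{-1/2}\Gamma$.
\end{itemize}
\end{proposition}
\begin{proof}
If $\lambda/\eta\ge N$, both claims hold whenever $\av X=\av{X'}$, because then $d(X,X')\le N$. So assume $\lambda/\eta<N$.

Call a dyadic square $Q$ {\it bad} if the average of $X-g$ or of $X'+g$ over $Q$ exceeds $\eta$ in absolute value. By Hoeffding's inequality this has probability at most $4e^{-\eta^2|Q|/2}$. In particular, $\Lambda$ is bad with probability at most $C\lambda^{-2}$. Starting from $\Lambda$, split each square unless it belongs to $\Q$ or has a bad child. This yields a partition $\mathcal P$ coarser than $\Q$, with
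\[
\E\big[s(\mathcal P)^2-s(\Q)^2\big]\le\sum_{k\ge0}4^{k+1}\cdot16\,e^{-\eta^24^k/2}\le C/\eta^2 .
\]
By Markov's inequality and Lemma~\ref{lemma:coupling}, the following all hold with the stated probability: $\Lambda$ is not bad, $\av X=\av{X'}$,
\[
s(\mathcal P)\le s(\Q)+\lambda/\eta,\qquad\|E_\Q(X-X'-2g)\|_{-1}\le\lambda .
\]
On this event no square of $\mathcal P$ is bad, so $Y=E_{\mathcal P}X$ and $Y'=E_{\mathcal P}X'$ are bounded by $\alpha$ in absolute value. Two applications of \eqref{eq:poincare} give
\begin{equation}
\label{eq:half}
\|(Y-Y')/2\|_{-1}\le\|g\|_{-1}+\lambda/2+Cs(\mathcal P).
\end{equation}
For a), obtain $Z$ from $(Y+Y')/2$ by Lemma~\ref{lemma:transport}c). Pass from $X$ to $Y$, then to $(Y+Y')/2$, then to $Z$, using the three parts of Lemma~\ref{lemma:transport} in turn together with \eqref{eq:half}. Do the same for $X'$.

For b), average the compositions of $X$ and $X'$ over $\mathcal P$. Their components at $x=0$ agree. Their components at $x=\pm1$ are $(E_{\mathcal P}I_S\pm Y)/2$ and $(E_{\mathcal P}I_S\pm Y')/2$, all of which are at least $\gamma/4$. Apply Lemma~\ref{lemma:transport}a), b) and \eqref{eq:half}.
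\end{proof}

We shall use the two-point argument in the following form. Suppose that, for two choices of $(P_j)$, the two losses of every classifier add up to at least $\beta$. Suppose also that the two clean images can be coupled so that, with probability $p$, both are within distance $r$ of a common image $Z$. Then
\begin{equation}
\label{eq:twopoint}
L_K(y,r)\ge p\beta/2 .
\end{equation}
Indeed, under either choice the mis-registration can draw the other image from its conditional law, move to $Z$ if $Z$ exists, and otherwise leave the image alone. The two observed images then coincide with probability at least $p$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper} for the partition into pixels.

For the lower bound, let $\theta>0$ satisfy $\theta\|u\|_\infty\le1$, and consider the two models
\begin{equation}
\label{eq:models}
P_j(x)=\tfrac12\big(1\pm\theta(j-\bar y)x\big),\qquad j,x\in\{-1,1\}.
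\end{equation}
The clean images have laws $\nu_{\pm\theta u}$ with $S=\Lambda$, and $D(x)=\pm\theta x/2$. By \eqref{eq:loss}, the two losses of any classifier add up to $\theta$.

Let $\delta=r^2/\ell^2+r^{-1/2}$ and $C_1=2C_0+16$. We may assume $C_1\delta<1$. Apply Proposition~\ref{prop:confusion}a) to the partition into pixels, with
\[
g=\theta u,\qquad\theta=(1-C_1\delta)\,r/\ell,\qquad\gamma=1/2,\qquad\eta=r^{-1/4},\qquad\lambda=r^{1/4}.
\]
Here $\alpha^2\le(2\theta+\eta)^2\le8\delta\le1/2$, so
\[
(1-\alpha^2)^{-1/2}\Gamma\le(1+8\delta)(1-16\delta)\,r\le r .
\]
Since $r\le\ell\le N$, the exceptional probability is at most $Cr^{-1/2}$. Now \eqref{eq:twopoint} gives $L_K\ge(1-Cr^{-1/2})\theta/2$, as required.
\end{proof}

\subsection{Random scenes}
In a random scene the classes are well mixed at scales far below $\ell$, and the condition $r\ll\ell$ can be removed.

\begin{theorem}
\label{thm:random}
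Let $y$ be an $N\times N$ window of a stationary $\pm1$ field on $\mathbb Z^2$ with mean $\mu$. Assume that the covariances and fourth cumulants are absolutely summable, and that $\sigma^2=\sum_v\mathrm{Cov}(y_0,y_v)>0$. Put
\[
r^*=\sigma\sqrt{\frac{\log n}{4\pi}} .
\]
Then $\ell/r^*\to1$ in probability as $n\to\infty$. If $K$ is fixed, $r\to\infty$ and $r\le r^*/(1+|\mu|)$, then $L_K(y,r)=(1+o_P(1))\,r/(2r^*)$. When $\mu=0$, for every sequence $r\to\infty$,
\[
L_K(y,r)=\frac{1+o_P(1)}2\,\min\Big\{1,\frac r{r^*}\Big\}.
\]
\end{theorem}
\textbf{Remark.} Since $L_K$ is nondecreasing in $r$, for every $\mu$ the loss tends to zero if and only if $r=o(\sqrt{\log n})$.

\begin{proof}
Constants in this proof may depend on the field.

{\it The mixing length.} Let $k_0=N(\log N)^{-1/4}$. Uniformly in $0<|k|\le k_0$,
\begin{align*}
n\E|\hat y(k)|^2&=(1+o(1))\sum_{v\in\mathbb Z^2}\mathrm{Cov}(y_0,y_v)\prod_{i=1}^2\Big(1-\frac{|v_i|}N\Big)_+e^{-2\pi ik\cdot v/N}\\
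&=\sigma^2+o(1).
\end{align*}
The frequencies $|k|>k_0$ contribute at most $n/k_0^2=o(\log n)$ to $\ell^2$. Since $\sum_{0<|k|\le k_0}|k|^{-2}\sim\pi\log n$, we get $\E\ell^2\sim(r^*)^2$.

Write $\|g\|_{-1}^2=g^\top Gg$ for $g\in\mathbb R^\Lambda$. The matrix $G$ is a compression of an operator whose nonzero eigenvalues are $(4\pi^2|k|^2)^{-1}$, so its Hilbert--Schmidt norm is bounded. Let $\Sigma$ be the covariance matrix of $y$ and $\kappa$ its fourth cumulant. Then
\[
\mathrm{Var}\,\ell^2=2\,\mathrm{tr}(G\Sigma G\Sigma)+\sum G_{v_1v_2}G_{v_3v_4}\,\kappa(v_1,v_2,v_3,v_4)\le C\|G\|_{HS}^2\le C
\]
by the summability assumptions. Hence $\ell/r^*\to1$ in probability.

{\it A partition of bounded mesh.} Fix $0<\delta<1/10$. Starting from $\Lambda$, split a square whenever it is not a pixel and the average of $u$ on each child lies in $[-\delta,\delta]$. The resulting partition $\Q$ has $\|E_\Q u\|_\infty\le\delta$. The average of $u$ over a fixed square $Q$ has fourth moment at most $C|Q|^{-2}$. Therefore
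\[
\E s(\Q)^2\le1+C\delta^{-4}\sum_{k\ge0}4^{k+1}4^{-2k}\le C\delta^{-4}.
\]
So $s(\Q)=O_P(1)$, and $\|E_\Q u\|_{-1}=\ell+O_P(1)$ by \eqref{eq:poincare}.

{\it The two bounds.} For $r\le r^*$, Proposition~\ref{prop:upper} gives
\[
L_K\le(1+C\delta+o_P(1))\,r/(2r^*).
\]
For the lower bound use \eqref{eq:models} with $\theta=(1-\delta)r/r^*$. Since $\|u\|_\infty\to1+|\mu|$, we have $\theta\|u\|_\infty\le1-\delta/2$ with probability tending to one. Apply Proposition~\ref{prop:confusion}a) with $g=\theta u$, $\gamma=\delta/2$, $\eta=\delta$ and $\lambda=\sqrt r$. Then $\alpha\le2\delta$ and $\Gamma=(1-\delta+o_P(1))r$, while $(1-4\delta^2)^{-1/2}(1-\delta)<1$. By \eqref{eq:twopoint}, $L_K\ge(1-o_P(1))\theta/2$. Let $\delta\to0$. Finally, the case $\mu=0$, $r>r^*$ follows from monotonicity and $L_K\le1/2$.
\end{proof}

\subsection{Several classes and arbitrary weights}
\label{section:multi}
Now let there be $J\ge2$ classes, and put $\omega=\min_jw_j$. Let $U$ be the space of functions on $\Lambda$ that have average zero and are constant on each class. The relevant length is that of the best mixed contrast,
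\[
\ell_*=\min\{\|u\|_{-1}:\ u\in U,\ \|u\|_\infty=1\}.
\]
For two classes, $\ell_*=\ell/(1+|\bar y|)$.

\begin{theorem}
\label{thm:multi}
\begin{itemize}
\item[a)] For every scene and every $r\ge1$, $L_K(y,r)\le CJ(r+\sqrt K)/\ell_*$. This is attained by a deterministic rule that does not use $r$.
\item[b)] There are $c_\omega,C_\omega>0$ such that, for every scene, $K\ge3$ and $r\ge C_\omega$,
\[
L_K(y,r)\ge c_\omega\min\Big\{1,\frac r{\ell_*+\sqrt{\log n}}\Big\}.
\]
For equal weights the term $\sqrt{\log n}$ can be dropped.
\item[c)] Fix $J$ and the weights. Along any sequence of scenes with $(r+1)/\ell_*\to0$, there is a rule with $\E R(\hat f)\to R^*$ for all distributions $P_1,\dots,P_J$ on $\mathbb R^p$ and all mis-registrations of size $r$.
\end{itemize}
\end{theorem}
\textbf{Remark.} For fixed $K$, the two bounds have the same order if the weights are equal, or if $\ell_*$ is at least of order $\sqrt{\log n}$. The latter holds for the scenes of Theorem~\ref{thm:random}, so the threshold $\sqrt{\log n}$ also applies to overall accuracy.

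\begin{proof}
a) We may assume $r\le\ell_*$. Let $u_1,\dots,u_{J-1}$ be a basis of $U$ that is orthonormal for $\|\cdot\|_{-1}$, with potentials $\varphi_i$. Then $\|u_i\|_\infty\le1/\ell_*$ and
\[
P_{y_v}(x)=M(x)+\sum_iD_i(x)u_i(v),\qquad D_i(x)=\av{\varphi_iP_y(x)} .
\]
Define $\hat P_j$ by substituting $\hat M$ and $\hat D_i(x)=\av{\varphi_i\one{\tilde X=x}}$, and let $\hat f(x)$ maximize $w_j\hat P_j(x)$. The loss of this rule is at most $\sum_jw_j\|\hat P_j-P_j\|_1$.

Take $V_v$ uniform on pixel $v$. The variables $A_{i,x}=n^{-1}\sum_v\varphi_i(V_v)\one{X_v=x}$ have means $D_i(x)$, and $\sum_x\mathrm{Var}\,A_{i,x}\le\|\varphi_i\|_2^2/n\le1$. Let $h$ be the sum of the functions $h_r$ for $\varphi_i$ and $-\varphi_i$. Then
\[
\sum_x|\hat D_i(x)-A_{i,x}|\le\frac1n\sum_v\Big(h(V_v)+\frac{(|Tv-v|+\sqrt2)^2}{2r}\Big),
\]
which has expectation at most $Cr$ by Lemma~\ref{lemma:hopflax}. Thus $\E\|\hat D_i-D_i\|_1\le C(r+\sqrt K)$. Together with $\E\|\hat M-M\|_1\le\sqrt{K/n}\le\sqrt K/\ell_*$, this proves a).

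b) Let $u$ attain $\ell_*$, let $u_j$ be its value on class $j$, and put $q_j=\omega/w_j\in[\omega,1]$. Let $\theta=c\min\{1,r/(\ell_*+\sqrt{\log n})\}$, where $c>0$ is small in terms of $\omega$. Consider the two models
\[
P_j(0)=1-q_j,\qquad P_j(x)=\tfrac12(q_j\pm\theta u_jx)\quad\mbox{for }x\in\{-1,1\}.
\]
For $x\in\{-1,1\}$ we have $w_jP_j(x)=(\omega\pm\theta w_ju_jx)/2$. So the two losses of any classifier add up to at least $\theta(\max_jw_ju_j-\min_jw_ju_j)\ge\theta\omega$. It suffices to obtain $p\ge1/2$ in \eqref{eq:twopoint}. The two clean images are within $n\theta$ in total variation, so we may assume that $n$ is large in terms of $\omega$.

The set $S=\{v:X_v\ne0\}$ has the same law in both models, and we use the same $S$ in both. Given $S$, the images have laws $\nu_{\pm g^0}$ with $g^0=\theta uI_S/q_y$. The entries of $g^0$ are independent, with means $\theta u$ and variances at most $\theta^2/\omega$. The matrix $G$ has trace at most $C\log n$, by the computation of $\E\ell^2$ above for independent signs. Hence
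\[
\E\|g^0\|_{-1}^2\le C_\omega\theta^2(\ell_*^2+\log n),\qquad\E\Big(\sum_vg_v^0\Big)^2\le n\theta^2/\omega .
\]
Put $\gamma=\omega/2$. Form $\Q$ by splitting a square whenever all its children satisfy $|S\cap Q|\ge\gamma|Q|$. As before, Hoeffding's inequality gives $\E s(\Q)^2\le C_\omega$. So with probability at least $0.9$,
\[
|S|\ge\gamma n,\quad s(\Q)\le C_\omega,\quad\|g^0\|_{-1}\le C_\omega cr,\quad\Big|\sum_vg_v^0\Big|\le C_\omega\theta N .
\]
Fix such an $S$, and choose the constant $t$ so that $g=g^0-tI_S$ has average zero. Then $|t|\le C_\omega\theta/N$ and $\|g\|_\infty\le2\theta/\omega\le\gamma/4$. By \eqref{eq:fourier} and Pinsker's inequality, $\|g-g^0\|_{-1}$ and $\mathrm{TV}(\nu_{\pm g},\nu_{\pm g^0})$ are at most $C_\omega\theta$.

Apply Proposition~\ref{prop:confusion}b) with $\eta=\gamma/4$ and $\lambda$ large in terms of $\omega$. It couples $\nu_g$ and $\nu_{-g}$ so that $d(X,X')\le C_\omega(cr+1)$ with probability at least $0.9$. This distance is at most $r$ when $c$ is small and $r$ is large. Passing back to $\nu_{\pm g^0}$ costs at most $C_\omega c$ in probability, so $p\ge1/2$. For equal weights $S=\Lambda$ and $g^0=\theta u$, and the logarithm does not appear.

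c) Take nested finite partitions of $\mathbb R^p$ that generate the Borel sets. Apply a) to the quantized features, refining so slowly that $K=o(\ell_*^2)$. The Bayes risk of the quantized problem tends to $R^*$ by martingale convergence.
\end{proof}

\subsection{Mis-registration that is independent of the features}
We return to two equally weighted classes. Let $L_K^0(y,r)$ be the minimax loss when $T$ must be independent of $X$. It may still depend on the scene and on the $P_j$. The linear law is then replaced by a threshold at $r_c=d(y,0)$, the RMS displacement needed to spread both classes uniformly over the image.

\begin{theorem}
\label{thm:blind}
Let $\bar y=0$. Then $\ell/\sqrt2\le r_c\le\pi\ell/2+\sqrt2$, and
\begin{align*}
L_K^0(y,r)&\le\frac{\sqrt K}{4(r_c-r-\sqrt2)}&&\mbox{if }r<r_c-\sqrt2,\\
L_K^0(y,r)&=1/2&&\mbox{if }r\ge r_c+1 .
\end{align*}
\end{theorem}
\begin{proof}
The upper bound on $r_c$ is Lemma~\ref{lemma:transport}b). The lower bound follows from the inequality $\|\rho-\rho'\|_{-1}\le W(\rho,\rho')$ for densities bounded by one, which is due to Loeper (see \cite[Theorem~5]{Peyre}).

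Let $r<r_c-\sqrt2$. The set of $g:\Lambda\to[-1,1]$ with $\av g=0$ and $d(y,g)\le r$ is compact and convex. Let $g_0$ be its element of smallest norm $\|\cdot\|_2$. By Lemma~\ref{lemma:transport}b) and \eqref{eq:fourier},
\begin{equation}
\label{eq:gap}
r_c-r\le d(g_0,0)\le\sqrt2+\tfrac\pi2\|g_0\|_{-1}\le\sqrt2+\tfrac N4\|g_0\|_2 .
\end{equation}
Classify $x$ by the sign of $\av{g_0\one{\tilde X=x}}$. Given $T$, these statistics have means $\kappa D(x)$ with $\kappa=\av{g_0\,(y\circ T^{-1})}$, and their variances add up to at most $\|g_0\|_2^2/n$. Since $y\circ T^{-1}$ lies in the convex set, $\kappa\ge\|g_0\|_2^2$. A wrong sign requires a deviation of at least $\kappa|D(x)|$. By \eqref{eq:loss}, the expected loss is therefore at most $\sqrt K/(N\|g_0\|_2)$, and \eqref{eq:gap} gives the claim.

Let $r\ge r_c+1$. The one-pixel checkerboard $Z$ has $d(0,Z)\le1$. So the deterministic images $X=y$ and $X=-y$ can both be turned into $Z$. The losses of any classifier in these two models add up to one.
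\end{proof}

\section{Related work}
\label{section:related}
In remote sensing, Billingsley \cite{Billingsley} modeled the effect of mis-registration between spectral bands through the border zones of fields, and Swain et al.\ \cite{Swain} studied it empirically. Training from misaligned labels remains an active subject; see \cite{Guthula} and the references there. We know of no minimax result in this literature.

In statistics and machine learning, three papers are closest to ours.
\begin{itemize}
\item[(1)] Yan et al.\ \cite{Yan} posed the problem. Their bound treats the training pairs as an i.i.d.\ sample, and so makes no use of pixel positions. In a scene with independent fair labels, a shift by one pixel already makes half of the labels wrong, and $\epsilon/(1-\epsilon)$ is then vacuous. Theorem~\ref{thm:random} gives consistency in that scene under every rearrangement of size $o(\sqrt{\log n})$.
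\item[(2)] Chen, Gentile, Kaplan and Koren \cite{Chen} study i.i.d.\ pairs whose correspondence is an unknown perfect matching in a known graph. They obtain excess risk $O(\sqrt{d/n_{\rm eff}})$ for VC dimension $d$, where $n_{\rm eff}$ is a Laplacian energy of the graph. The graph and the matching must be independent of the sample, and they give a data-dependent graph for which learning fails. In their setting, with independent labels, their rate is much faster than ours. Our scene is arbitrary, our permutation may depend on the data, and our energy is that of the label map.
\item[(3)] Chao and Dobriban \cite{Chao} find exact minimax risks for location and regression problems when the observed values are perturbed in Wasserstein distance. Here the values are intact and only their positions move, so the answer depends on the geometry of the scene.
\end{itemize}

Several ideas in the proofs come from elsewhere. The scale $\sqrt{\log n}$ is that of the matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. Ambrosio, Stra and Trevisan \cite{AST} proved that the matching constant is $1/(4\pi)$, using the Poisson equation and a Hamilton--Jacobi estimate akin to Lemma~\ref{lemma:hopflax}. Our proof of that lemma is the classical contact set argument of Alexandrov, Bakelman and Pucci. Comparisons between transport distance and the $\dot H^{-1}$ norm are given in \cite{Peyre}, and the link between planar transport costs and large-scale fluctuations is studied in \cite{LY}. The same norm is a standard measure of mixing in fluids \cite{Thiffeault}. Lemma~\ref{lemma:coupling} adapts the dyadic scheme of Koml\'os, Major and Tusn\'ady \cite{KMT}. The truncated linear rule \eqref{eq:rule} has the form of Manski's minimax-regret rule \cite{Manski}, and randomization is known to save a factor of two under malicious noise \cite{Blanc}.

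\section{Examples}
\label{section:examples}
Table~\ref{table:scenes} evaluates Theorem~\ref{thm:main} for three croplands with fields of width $m$, where $m$ divides $N/2$. The entries are calculated, not simulated. The first two rows follow from the Fourier series of a square wave, which gives $\ell^2=m^2/12$ for strips and
\[
\ell^2=\frac{64m^2}{\pi^6}\sum_{j,k\ge1\ \rm odd}\frac1{j^2k^2(j^2+k^2)}
\]
for squares. The third row holds as $N/m\to\infty$. It follows from Theorem~\ref{thm:random} with $\sigma=1$, since magnifying a scene by $m$ multiplies $\ell$ by $m$.

\begin{table}[ht]
\caption{\it Mixing length and leading term of the minimax loss.}
\label{table:scenes}
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
Scene & $\ell$ & $r/(2\ell)$\\
\hline
Alternating strips & $0.289\,m$ & $1.73\,r/m$\\
\hline
Alternating squares & $0.187\,m$ & $2.67\,r/m$\\
\hline
Squares with i.i.d.\ fair labels & $m\sqrt{\log(n/m^2)/(4\pi)}$ & $(r/m)\sqrt{\pi/\log(n/m^2)}$\\
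\hline
\end{tabular}
\end{center}
\end{table}

It was suggested in \cite{Yan} that the amount of contamination be estimated by the proportion of boundary pixels. The first and third scenes have the same expected boundary length per unit area, namely $1/m$. Yet for fixed $1\ll r\ll m$, as the image grows, the loss stays bounded away from zero in the first and tends to zero in the third. The proportion of boundary pixels therefore does not determine the unavoidable loss, even up to a constant factor.

\section{Conclusion and discussion}
\label{section:conclusion}
The worst-case cost of mis-registration is governed by the ratio of two lengths, the RMS registration error and the mixing length of the scene. The second can be computed from the reference map before any image is acquired. The optimal rule replaces the labels by the potential in \eqref{eq:poisson}. This gives most weight to the large-scale pattern of the classes, which is the hardest part of the scene to erase by short displacements.

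The results have limits. The model uses a periodic grid, permutations without interpolation, and features that are independent given the scene. The constant in Theorem~\ref{thm:main} is sharp when $r\gg\sqrt K$, so it does not settle the sub-pixel regime. For unequal weights or more than two classes we give no sharp constant. For unequal weights our bounds also differ in order on scenes so finely mixed that $\ell_*\ll\sqrt{\log n}$.

\end{document}
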